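# A Sample-Size Threshold for Outperforming the Expert in Apprenticeship Learning with Unknown Transitions

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider an apprentice in a finite discounted MDP whose transition function is unknown and whose reward is an unknown convex combination of $k$ known features. Its only data are $m$ state-action trajectories of a stationary expert. Syed and Schapire [1] showed that an apprentice can outperform its expert, and sketched a sample bound for this setting that is linear in the number of actions. We determine how far that bound can be improved.

Let there be $S$ states and $N$ state-action pairs. Suppose that some policy, using no pair more than $C$ times as often as the expert, beats the expert by $v$ on every feature. Fix the discount factor, $k\ge2$, $C\ge2$ and a small $v$, and let $N$ grow. With $m\ll S+N/\ln N$, no algorithm can guarantee any fixed positive expected gain. Well above this threshold, but with $m\ll N$, the best guaranteed gain is of order $v^2/C$. With $m\gg N$ it tends to $v$. The first threshold falls to $S+\sqrt N$ if the expert's action probabilities are revealed, and to $S$ if the reward is revealed.

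## 1 Introduction

Demonstrations are often easier to obtain than either a reward function or a model of the environment. In the framework of Abbeel and Ng [2], the reward is an unknown linear combination of known features, and the apprentice tries to earn as much of it as an expert does.

Syed and Schapire [1] observed that the apprentice can aim higher. If every feature is known to be desirable, a policy that improves on every feature is better than the expert's whatever the true reward is. Their MWAL algorithm finds the largest improvement of this kind. They also outlined a version that estimates the transition function from the demonstrations. With $S$ states and $A$ actions, it uses about $S^3A/\epsilon^3$ trajectories.

It has since been shown that merely matching the expert needs no dependence on $A$ at all [3], because the apprentice can repeat actions it has seen without learning what they do. One might hope that a modest improvement is just as cheap. The apprentice would repeat, slightly more often, the actions that turned out well.

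We show that this works when the reward is known, and fails as soon as the reward might be either of two features. The table gives the order of the number of trajectories that is necessary and sufficient for each goal, where $N=SA$. The accuracy, the discount factor and $k\ge 2$ are fixed. In all rows but the first, we assume that some policy whose occupancy is within a fixed factor of the expert's improves every feature by a fixed amount.

| Goal | Trajectories |
|---|---|
| Match the expert (essentially [3]) | $S$ |
| Gain a small fixed amount, reward known | $S$ |
| Gain a small fixed amount, expert's policy known | $S+\sqrt N$ |
| **Gain a small fixed amount** | $S+N/\ln N$ |
| Gain nearly as much as the assumed policy | $N$ |

So if any fixed improvement is required, the linear dependence on $A$ in [1] can be reduced by a logarithmic factor and no more. Our algorithm reaches this limit even though, at that sample size, most state-action pairs may never have been observed.

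The rate $N/\ln N$ is familiar from estimating entropy and support size [7, 8, 9]. We borrow the tools of that literature, polynomial estimators and moment matching, which have also been applied to off-policy evaluation [11] and treatment effects [12]. However, a lower bound for estimation is not a lower bound for acting. Moment matching plants some actions that are observed many times, and an apprentice is free to play only those. Our construction has to make every action useless, however often it was seen and whatever its outcomes were.

## 2 Preliminaries

An MDP\R is a tuple $M=(\mathcal S,\mathcal A,\gamma,D,\theta,\boldsymbol\phi)$. It has $S$ states, $A\ge2$ actions, a discount factor $\gamma\in(0,1)$, an initial distribution $D$, a transition function $\theta$, and features $\boldsymbol\phi:\mathcal S\to[-1,1]^k$ with $k\ge2$. We write $N=SA$.

The *occupancy* and *feature expectations* of a policy $\pi$ are

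$$d_\pi(s,a)=(1-\gamma)\sum_{t\ge0}\gamma^t\Pr(s_t=s,a_t=a),\qquad \boldsymbol\mu(\pi)=\sum_s d_\pi(s)\boldsymbol\phi(s),$$

where $d_\pi(s)=\sum_a d_\pi(s,a)$. The value of $\pi$ is $V(\pi)=\mathbf w^*\cdot\boldsymbol\mu(\pi)$, for some $\mathbf w^*$ in the probability simplex $\mathbb S^k$. Our values are $1-\gamma$ times those of [1].

The expert follows a stationary, possibly randomized, policy $\pi_E$ with occupancy $d_E$ and feature expectations $\boldsymbol\mu_E$. The apprentice knows everything except $\theta$, $\pi_E$ and $\mathbf w^*$. It sees the states and actions of $m\ge1$ independent expert trajectories and has no other access to the environment. It may return any policy, including a mixed or history-dependent one. The *gain* of $\pi$ is $V(\pi)-V(\pi_E)$.

Let $\mathbf Q(s,a)\in[-1,1]^k$ be the feature expectations obtained by starting in $s$, playing $a$, and then following the expert. Put

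$$\bar{\mathbf Q}(s)=\sum_a\pi_E(a|s)\mathbf Q(s,a),\qquad \boldsymbol\Delta(s,a)=\mathbf Q(s,a)-\bar{\mathbf Q}(s).$$

The performance difference identity [13] says that, for every policy $\pi$,

$$\boldsymbol\mu(\pi)-\boldsymbol\mu_E=\frac1{1-\gamma}\sum_{s,a}d_\pi(s,a)\boldsymbol\Delta(s,a).\tag{1}$$

Our algorithms extract one *sample* from each trajectory. Draw independent times $t,t'$, each equal to $j$ with probability $(1-\gamma)\gamma^j$, and record

$$(s,a,s',\mathbf y)=(s_t,\,a_t,\,s_{t+1},\,\boldsymbol\phi(s_{t+t'})).$$

Then $(s,a)\sim d_E$, $s'\sim\theta(s,a,\cdot)$ and $E[\mathbf y\mid s,a]=\mathbf Q(s,a)$. We treat trajectories as infinite, although length $O(\ln(m/\delta)/(1-\gamma))$ suffices with probability $1-\delta$.

Finally, if $J$ is binomial with parameters $n$ and $p$, and $j$ is a positive integer, then

$$p\Pr(J<j)\le pj\,E\frac1{J+1}\le\frac jn.\tag{2}$$

## 3 Review of Earlier Bounds

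When $\theta$ is known, MWAL has gain at least $v^*-\epsilon$ with high probability, where

$$v^*=\max_\pi\min_{\mathbf w\in\mathbb S^k}\mathbf w\cdot(\boldsymbol\mu(\pi)-\boldsymbol\mu_E)$$

is the game value. It uses $O(\epsilon^{-2}\ln k)$ trajectories. For unknown $\theta$, Section 6 of [1] estimates the transitions of frequently demonstrated pairs and sends all other pairs to a dead state. This gives the bound $\tilde O(S^3A/\epsilon^3)$.

Rajaraman *et al* [3] study episodes of length $H$. They show that copying the empirical action frequencies loses $O(SH^2\ln m/m)$ in expected total reward, and that a loss of order $SH^2/m$ is unavoidable. They do not ask for a gain.

Offline reinforcement learning does give gains. The bounds of Rashidinejad *et al* [4] are proportional to $S$ times a coverage coefficient for a deterministic comparison policy. That coefficient is at least $A$ when the expert is uniform over actions. Chen, Zhang and Wen [5] allow several objectives in the form of constraints, and Laroche *et al* [6] depart from the baseline policy only on well-sampled pairs. On the instances of our Section 6, all of these guarantees need at least order $N$ samples. The lower bounds in [4, 5] concern near-optimality.

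To our knowledge, no earlier result gives a gain for every $\mathbf w^*$ from $o(N)$ trajectories under the assumption of the next section. Nor do we know an earlier proof that an arbitrarily small fixed gain needs nearly $N$.

## 4 The Guaranteed Gain

With $\theta$ unknown, the unrestricted game value cannot be attained from any amount of data. Suppose the expert always takes an action leading to features $\mathbf 0$, and an untried action leads to an absorbing state with features either $\mathbf 1$ or $-\mathbf 1$. The two cases give the same data. In one of them, the expected gain falls short of $v^*$ by at least $\gamma/2$.

We therefore make the usual coverage restriction. Call $\pi$ *$C$-covered* if $d_\pi\le Cd_E$ on every pair, and define

$$v_C^*=\max_{\pi\ C\text{-covered}}\ \min_{\mathbf w\in\mathbb S^k}\ \mathbf w\cdot(\boldsymbol\mu(\pi)-\boldsymbol\mu_E).$$

An instance $(M,\pi_E,\mathbf w^*)$ is *admissible* if $v^*_C\ge v$. For given $S,A,k,\gamma,C,v$ and $m$, the *guaranteed gain* is

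$$G=\sup_{\text{apprentices}}\ \inf_{\text{admissible instances}}E[V(\hat\pi)-V(\pi_E)],$$

where $\hat\pi$ is the policy returned.

**Theorem 1.** *Fix $k\ge2$, $\gamma\in(0,1)$, $C\ge2$ and $0<v\le\gamma^2/50$. Consider any sequence of triples $(S,A,m)$ with $S\ge6$, $A\ge2$ and $N\to\infty$. Let $m_0=S+N/\ln N$.*

*(a) If $m/m_0\to0$, then $\limsup G\le0$. If in addition $m/S\to\infty$, then $G\to0$.*

*(b) If $m/m_0\to\infty$ and $m/N\to0$, then*

$$\frac{(1-\gamma)^2}{32}\cdot\frac{v^2}C\ \le\ \liminf G\ \le\ \limsup G\ \le\ \frac{32}{\gamma^2}\cdot\frac{v^2}C.$$

*(c) If $m/N\to\infty$, then $G\to v$.*

Part (a) holds even with six states and two features, and even though the apprentice only has to succeed in expectation for one fixed $\mathbf w^*$. Our algorithms succeed with high probability for all $\mathbf w^*$ at once.

The theorem locates the two thresholds as functions of $S$ and $A$, and determines the middle level as a function of $v$ and $C$. We do not claim the optimal dependence on $\gamma$, or the optimal dependence of the sample sizes on the other fixed parameters.

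## 5 The Tilted Cloning Algorithm

The algorithm is built around the $k\times k$ matrix

$$\mathbf K=\sum_{s,a}d_E(s,a)\,\boldsymbol\Delta(s,a)\boldsymbol\Delta(s,a)^T.$$

If the apprentice slightly favors the actions that score well under weights $\mathbf w$, its feature expectations move in the direction $\mathbf K\mathbf w$. Some coordinates of this direction may be negative. The algorithm learns just enough about $\mathbf K$ to make them all positive.

Favoring successful actions is the idea of reward-weighted regression [14]. Choosing a common ascent direction by minimizing a norm is standard in multiobjective optimization [15].

---

**Algorithm 1** Tilted cloning

1. **Given:** $m$ samples, split into two halves. Let $\eta=(1-\gamma)/8$.
2. From the first half, compute a symmetric estimate $\hat{\mathbf K}$ as in Section 5.2.
3. Let $\mathbf w$ minimize $\mathbf w^T\hat{\mathbf K}\mathbf w$ over $\mathbb S^k$.
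4. Group the second half by state, and pair up consecutive samples within each group.
5. From each pair $(a,\mathbf y),(a',\mathbf y')$, keep $a$ with probability $\frac12(1+\eta\,\mathbf w\cdot(\mathbf y-\mathbf y'))$. Otherwise keep $a'$.
6. **Return** the stationary policy $\hat\pi$ that plays, in each state, the empirical distribution of the actions kept there. If there are none, it plays any action.

---

**Theorem 2.** *Suppose $v^*_C\ge v>0$, and let $\kappa=(1-\gamma)^2v^2/C$. For each $\delta\in(0,1)$ there is a constant $c=c(\gamma,C,v,\delta)$ such that, if*

$$m\ge c\left(S+\frac N{\ln N}\right)\ln k,$$

*then with probability at least $1-\delta$, Algorithm 1 has gain at least $\kappa/32$ for every $\mathbf w^*\in\mathbb S^k$.*

### 5.1 Tilting the expert

Let $\pi_{\mathbf w}(a|s)=\pi_E(a|s)(1+\eta\,\mathbf w\cdot\boldsymbol\Delta(s,a))$. Averaging over the other member of a pair shows that each action kept in line 5 has distribution $\pi_{\mathbf w}(\cdot|s)$.

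**Lemma 1.** *Let $\mathbf w\in\mathbb S^k$ and $q=\mathbf w^T\mathbf K\mathbf w$. If $v_C^*\ge v>0$, then $q\ge\kappa$. Moreover, for every feature $i$ and every set of states $B$,*

$$\mu_i(\pi_{\mathbf w})-\mu_{E,i}\ge\frac18\left((\mathbf K\mathbf w)_i-\frac q2\right),\qquad d_{\pi_{\mathbf w}}(B)\le2\sqrt{d_E(B)}.$$

*Proof.* Apply (1) and the Cauchy–Schwarz inequality to a policy $\pi$ attaining $v_C^*$. This gives

$$(1-\gamma)v\le\sum_{s,a} d_\pi(s,a)\,\mathbf w\cdot\boldsymbol\Delta(s,a)\le\sqrt{Cq},$$

which is the first claim.

For a signed measure $f$ on states or on pairs, let $\|f\|^2=\sum f^2/d_E$. All the measures below vanish wherever $d_E$ does. Put $e(s)=d_{\pi_{\mathbf w}}(s)-d_E(s)$ and

$$f(s,a)=d_{\pi_{\mathbf w}}(s,a)-d_E(s,a)=e(s)\pi_{\mathbf w}(a|s)+\eta\,d_E(s,a)\,\mathbf w\cdot\boldsymbol\Delta(s,a).$$

Since $\pi_{\mathbf w}\le(1+2\eta)\pi_E$, we have $\|f\|\le(1+2\eta)\|e\|+\eta\sqrt q$.

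The flow equations give $e(s')=\gamma\sum_{s,a}f(s,a)\theta(s,a,s')$ and $\gamma\sum_{s,a}d_E(s,a)\theta(s,a,s')\le d_E(s')$. So by Cauchy–Schwarz,

$$\frac{e(s')^2}{d_E(s')}\le\gamma\sum_{s,a}\frac{f(s,a)^2}{d_E(s,a)}\theta(s,a,s').$$

Summing over $s'$ yields $\|e\|\le\sqrt\gamma\,\|f\|$. Because $\sqrt\gamma\le1-4\eta$, we obtain $\|e\|\le(1-2\eta)\|e\|+\eta\sqrt q$. Hence $\|e\|\le\sqrt q/2$.

A variable in $[-1,1]$ has variance at most one, so $q\le1$. The last claim now follows from $e(B)\le\|e\|\sqrt{d_E(B)}$.

Let $c_i(s)=\sum_a\pi_E(a|s)\Delta_i(s,a)\,\mathbf w\cdot\boldsymbol\Delta(s,a)$. The same variance bound gives $\sum_sd_E(s)c_i(s)^2\le q$. By (1),

$$8(\mu_i(\pi_{\mathbf w})-\mu_{E,i})=(\mathbf K\mathbf w)_i+\sum_se(s)c_i(s)\ge(\mathbf K\mathbf w)_i-\|e\|\sqrt q,$$

and the remaining claim follows. ∎

### 5.2 Estimating the matrix

We have $K_{ij}=E[Q_iQ_j]-E[\bar Q_i\bar Q_j]$ under $d_E$. Each term is an expected product of two conditional means. The next lemma estimates such a quantity. Laguerre polynomials play a similar role in the work of Orlitsky, Suresh and Wu [10] on unseen species.

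**Lemma 2.** *Let $(x,y,y')$ be random, where $x$ takes at most $N$ values, $N\ge2$, and $y,y'\in[-1,1]$. Let $F=E\big[E[y|x]\,E[y'|x]\big]$. Suppose we have a Poisson number of independent copies, with mean $n\ge cN/\ln N$. Then some estimator of $F$ has bias $O(1/c)$ and variance $O(1/c)$, with absolute implied constants.*

*Proof.* Let $L=\lceil(\ln N)/5\rceil$ and

$$b_j=(-2)^j\binom{L+2}{j+2}\Big/\binom{L+2}2.$$

Then $b_0=1$, $b_j=0$ for $j>L$, and $|b_j|\le2^j\binom Lj\le3^L$.

Let $J_x$ be the number of copies with value $x$. These counts are independent Poisson variables, with means $\lambda_x$ summing to $n$. Let $U_x$ be the average of $y_ly'_{l'}$ over ordered pairs of distinct copies with value $x$, and let $U_x=0$ if $J_x<2$. Define

$$\hat F=\frac1n\sum_{x:J_x\ge1}J_x(1-b_{J_x-1})U_x.$$

Write $F_x=E[y|x]E[y'|x]$. Given $J_x\ge2$, the mean of $U_x$ is $F_x$, and the coefficient at $J_x=1$ is zero. Hence

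$$E\hat F=\frac1n\sum_x\lambda_xF_x(1-\beta(\lambda_x)),\qquad \beta(\lambda)=e^{-\lambda}\sum_j\frac{b_j\lambda^j}{j!}=\frac{e^{-\lambda}\mathcal L_L^{(2)}(2\lambda)}{\binom{L+2}2},$$

where $\mathcal L^{(2)}_L$ is the generalized Laguerre polynomial.

We use two classical facts about the ordinary Laguerre polynomials $\mathcal L_j$ [17, Sections 5.1 and 7.21]. For $u\ge0$,

$$u\,\mathcal L_L^{(2)}(u)=\sum_{j=0}^L\mathcal L_j(u)-(L+1)\mathcal L_{L+1}(u),\qquad|\mathcal L_j(u)|\le e^{u/2}.$$

They give $\lambda|\beta(\lambda)|\le2/(L+2)$ for all $\lambda\ge0$. The bias is therefore at most $2N/(n(L+2))=O(1/c)$.

For the variance, note that changing one copy changes $U_x$ by at most $4/J_x$. So the Efron–Stein inequality gives $E[J_x^2(U_x-F_x)^2]=O(\lambda_x)$. Also $\operatorname{Var}(J_xF_x)\le\lambda_x$, and the term $J_xb_{J_x-1}U_x$ has second moment at most $9^L(L+1)\lambda_x$. Summing over $x$ gives $\operatorname{Var}\hat F=O(L9^L/n)$. This is $O(1/c)$ because $9^L\le9\sqrt N$. ∎

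Apply the lemma with $x=(s,a)$ and with $x=s$, taking $y,y'$ to be coordinates of $\mathbf y$. A block of $10n$ samples supplies the Poisson sample with probability at least $0.9$. For $c$ large enough in terms of $\kappa$, one block therefore estimates any given term within $\kappa/20$ with probability at least $0.8$.

We form $\hat{\mathbf K}$ by taking medians over $O(\ln(k/\delta))$ blocks and then symmetrizing. With probability at least $1-\delta/2$,

$$\max_{i,j}|\hat K_{ij}-K_{ij}|\le\kappa/10.\tag{3}$$

### 5.3 Cloning

A few sampled actions per state cannot reproduce a policy's action distribution. They do reproduce its feature expectations, as in [3].

**Lemma 3.** *Fix a stationary policy $\pi$ and a set of states $B$. For $s\notin B$, let $\hat\pi(\cdot|s)$ be the empirical distribution of a fixed number, at least $n_0$, of draws from $\pi(\cdot|s)$, with all draws independent. Let $\hat\pi$ be arbitrary on $B$. Then*

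$$E\|\boldsymbol\mu(\hat\pi)-\boldsymbol\mu(\pi)\|_\infty\le\frac2{(1-\gamma)^2}\sqrt{\frac{2\ln(2k+2)}{n_0}}+\frac{2d_\pi(B)}{1-\gamma}.$$

*Proof.* Modify the MDP by making the states in $B$ absorbing and setting their features to zero. Add the indicator of $B$ as feature $k+1$, and write $\boldsymbol\mu'$ for the new feature expectations.

For any policy and $i\le k$, we have $|\mu_i-\mu'_i|\le\mu'_{k+1}$. Also $\mu'_{k+1}(\pi)\le d_\pi(B)/(1-\gamma)$. Thus

$$\|\boldsymbol\mu(\hat\pi)-\boldsymbol\mu(\pi)\|_\infty\le2\|\boldsymbol\mu'(\hat\pi)-\boldsymbol\mu'(\pi)\|_\infty+\frac{2d_\pi(B)}{1-\gamma}.$$

Let $\mathbf Q'$ be the analogue of $\mathbf Q$ for $\pi$ in the modified MDP, and let

$$e(s)=\Big\|\sum_a(\hat\pi(a|s)-\pi(a|s))\mathbf Q'(s,a)\Big\|_\infty.$$

This vanishes on $B$. Elsewhere, Hoeffding's lemma gives $Ee(s)\le\sqrt{2\ln(2k+2)/n_0}$.

Let $\tau_s$ be the time of the first visit to $s$ in the modified MDP, and let $h(s)$ be the mean of $\gamma^{\tau_s}$ under $\hat\pi$. By (1), with $\pi$ in the role of the expert,

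$$\|\boldsymbol\mu'(\hat\pi)-\boldsymbol\mu'(\pi)\|_\infty\le\frac1{1-\gamma}\sum_sh(s)e(s).$$

Now $h(s)$ does not depend on the draws at $s$, so it is independent of $e(s)$. Distinct states are first visited at distinct times, so $\sum_sh(s)\le1/(1-\gamma)$. Taking expectations finishes the proof. ∎

*Proof of Theorem 2.* Assume (3). The first-order condition for line 3 is $(\hat{\mathbf K}\mathbf w)_i\ge\mathbf w^T\hat{\mathbf K}\mathbf w$ for all $i$. So $(\mathbf K\mathbf w)_i\ge q-\kappa/5$. By Lemma 1, $\pi_{\mathbf w}$ improves every feature by at least

$$\frac18\left(\frac\kappa2-\frac\kappa5\right)=\frac{3\kappa}{80}.$$

Let the second half contain $n$ samples, and let $B$ be the set of states occurring in fewer than $2n_0$ of them. By (2), $Ed_E(B)\le2n_0S/n$. Lemma 1 then gives $Ed_{\pi_{\mathbf w}}(B)\le2\sqrt{2n_0S/n}$.

Apply Lemma 3 conditionally on the first half and on the states of the second half. For suitable $n_0=O(\ln k)$ and $n=O(S\ln k)$, the expected cloning error is at most $\delta\kappa/320$. By Markov's inequality, it is at most $\kappa/160$ with probability at least $1-\delta/2$. Finally, $3\kappa/80-\kappa/160=\kappa/32$. ∎

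### 5.4 When trajectories are plentiful

With order $N$ trajectories, the whole of $v_C^*$ is available. The method is the known one of fitting occupancy ratios [5, 16]. We include a proof because Theorem 1 needs a bound without a factor of $\ln N$.

**Theorem 3.** *For $C\ge1$ and $\epsilon,\delta\in(0,1)$, there are an algorithm and a constant $c=c(\gamma,C,\epsilon,\delta)$ with the following property. If $m\ge c(N+S\ln k)$, then with probability at least $1-\delta$ the gain is at least $v_C^*-\epsilon$ for every $\mathbf w^*$.*

*Proof.* For $\rho\in[0,C]^{\mathcal S\times\mathcal A}$, define the following, with expectations taken over one sample:

$$F(\rho)=\min_iE[(\rho(s,a)-1)\phi_i(s)],$$

$$r(\rho)=\max_{f\in[-1,1]^{\mathcal S}}\Big\{E[\rho(s,a)(f(s)-\gamma f(s'))]-(1-\gamma)\sum_sD(s)f(s)\Big\}.$$

Thus $r(\rho)$ is the $\ell_1$ violation of the flow equations by $\rho d_E$.

Let $\hat F$ and $\hat r$ be the empirical versions from $n$ samples. Both have expected uniform error $O(C\sqrt{N/n})$. For $\hat F$, this follows from the $\ell_1$ error of an empirical distribution on $N$ points. For $\hat r$, it follows from Dudley's entropy bound, since the integrands are $O(C)$-Lipschitz, in the maximum norm, in the $N+S$ bounded parameters $(\rho/C,f)$.

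So for any fixed $\alpha>0$, $O(N)$ samples make both errors at most $\alpha$ with probability $1-\delta/2$. Assume this holds, and maximize $\hat F$ subject to $\hat r\le\alpha$. The ratio $d_\pi/d_E$ of a policy attaining $v_C^*$ is feasible. The solution $\rho$ therefore has $F(\rho)\ge v^*_C-2\alpha$ and $r(\rho)\le2\alpha$.

Write $\rho(s,a)d_E(s,a)=p(s)\pi_\rho(a|s)$ for a stationary policy $\pi_\rho$. Subtracting the flow equations of $\pi_\rho$ gives $\|p-d_{\pi_\rho}\|_1\le2\alpha/(1-\gamma)$. Hence $\pi_\rho$ improves every feature by at least $v_C^*-4\alpha/(1-\gamma)$.

Take $n$ fresh samples and keep each with probability $\rho(s,a)/C$. The actions kept at $s$ are draws from $\pi_\rho(\cdot|s)$, and we return their empirical distribution. By (2), the set $B$ of states with fewer than $n_0$ kept actions satisfies

$$Ed_{\pi_\rho}(B)\le \frac{Cn_0S}n+\frac{2\alpha}{1-\gamma}.$$

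Choose $\alpha$ small, $n_0=O(\ln k)$ and $n=O(S\ln k)$. Lemma 3 and Markov's inequality complete the proof. ∎

Theorem 2 gives the lower bound on $G$ in Theorem 1(b), since $\delta$ is arbitrary and gains lie in $[-2,2]$. Lemma 3 with $\pi=\pi_E$, together with (2), gives $\liminf G\ge0$ whenever $m/S\to\infty$.

Theorem 3 gives $\liminf G\ge v$ in part (c). For the reverse inequality, take a start state with zero features. Let action 1 lead to an absorbing state with all features $v/\gamma$, and let the other actions lead to one with all features $-v/\gamma$. If the expert mixes actions 1 and 2 equally, the instance is admissible and no policy gains more than $v$. This proves (c).

## 6 Lower Bounds

It remains to bound $G$ from above in parts (a) and (b). Throughout this section, $o(1)$ terms are uniform over apprentices.

### 6.1 Random environments

Our environments have a start state, $S'=S-5$ *contexts*, and four absorbing *outcomes* $\mathbf o\in\{-1,1\}^2$. Features are zero except at outcomes, where each feature is one of the two coordinates of $\mathbf o$.

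Each of the $N'=S'A\ge N/6$ context-action pairs has a *rate* $t_{sa}>0$ and a *type* $\mathbf z_{sa}\in\mathbb R^2$ with $\|\mathbf z_{sa}\|_1\le1/2$. Let $p(s,a)$ be the distribution proportional to the rates.

- From the start state, every action leads to context $s$ with probability $p(s)$.
- In context $s$, the expert plays $a$ with probability $p(a|s)$. Outside the contexts it plays a fixed action.
- A pair of type $\mathbf z$ leads to outcome $\mathbf o$ with probability $u_{\mathbf z}(\mathbf o)=(1+\mathbf z\cdot\mathbf o)/4$. This lies in $[1/8,3/8]$, and the mean outcome is $\mathbf z$.

Assume $m\to\infty$, and put $\lambda=2m/N'$. We draw the values $(t_{sa},\mathbf z_{sa})$ independently from a prior with two components. An *ordinary* pair has rate $\lambda$, and its type comes from a fixed finitely supported distribution with mean zero. The other pairs are *decoys*. We require

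$$\Pr(\text{decoy})=o(1),\qquad E[t\cdot\mathbf 1\{\text{decoy}\}]=o(\lambda).\tag{4}$$

Given the environment, let $n_{sa}(\mathbf o)$ be independent Poisson counts with means $t_{sa}u_{\mathbf z_{sa}}(\mathbf o)$. The likelihood of a count vector $\mathbf n$ with total $j$ is $P_t(j)M_{\mathbf z}(\mathbf n)$. Here $P_t(j)=e^{-t}t^j/j!$, and $M_{\mathbf z}$ is the multinomial probability for $j$ draws from $u_{\mathbf z}$.

**Lemma 4.** *Assume (4).*

*(i) For every apprentice, there is a randomized map from the counts to action distributions $\hat\pi(\cdot|s)$ with the following property. The apprentice's expected gain in outcome coordinate $i$, averaged over the prior, equals*

$$\gamma^2\,E\Big[\frac1{S'}\sum_{s,a}\hat\pi(a|s)\,E[z_i\mid\mathbf n_{sa}]\Big]+o(1).$$

*The map does not depend on the prior.*

*(ii) Suppose ordinary pairs have type $\mathbf z^0$ with probability $q$, and fix an integer $r\ge2$. Then some $r$-covered policy gains $\gamma^2\chi\,\mathbf z^0+o(1)$ in the outcome coordinates, in probability. If $r=2$, we may take $\chi=(1-1/A)q$. If $A\to\infty$, we may take $\chi=1-(1-q)^{r-1}$.*

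*Proof.* By (4), $E\sum_{s,a}|t_{sa}-\lambda|=o(N'\lambda)$. So the expected $\ell_1$ distance from $p$ to the uniform distribution is $o(1)$. Also, the total count is at least $m$ with probability $1-o(1)$.

For (i), put the counted events in random order and give the first $m$ to the apprentice as trajectories. If there are too few, return any policy. Given the environment, and given that there are enough events, these are independent expert trajectories.

Let $\hat\pi(a|s)$ be the probability that the returned policy plays $a$ on reaching context $s$. Its gain is

$$\gamma^2\sum_{s,a}\big(p(s)\hat\pi(a|s)-p(s,a)\big)z_{sa,i}.$$

Replacing $p$ by the uniform distribution changes the expectation by $o(1)$, and the expert's term then has mean $o(1)$. Now condition on the counts and on $\hat\pi$. By independence across pairs, the posterior of $\mathbf z_{sa}$ depends only on $\mathbf n_{sa}$. This gives (i).

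For (ii), let the policy draw $a_1,\dots,a_r$ independently from the expert's distribution in the current context. It plays the first of type $\mathbf z^0$, or $a_1$ if there is none. Elsewhere it follows the expert. Every trajectory is at most $r$ times as likely as under the expert, so the policy is $r$-covered.

Its gain is $\gamma^2$ times the average of

$$\mathbf 1\{\text{one of }a_2,\dots,a_r\text{ has type }\mathbf z^0\}\,(\mathbf z^0-\mathbf z_{sa_1}).$$

We may take $(s,a_1,\dots,a_r)$ to be uniform, at an expected cost of $o(1)$. Changing one type then changes the average by $O(r/N')$, so its variance tends to zero by the Efron–Stein inequality.

A tuple of distinct actions contributes $(1-(1-q)^{r-1})\mathbf z^0+o(1)$ in expectation. Tuples with a repeated action contribute zero when $r=2$, and have probability $o(1)$ when $A\to\infty$. ∎

### 6.2 When no gain is possible

We now prove the upper bound on $G$ in Theorem 1(a). By passing to subsequences, it is enough to treat $m=o(N/\ln N)$ and $m=o(S)$ separately. Since $G$ is nondecreasing in $m$, we may assume $m\to\infty$. We begin with $m=o(N/\ln N)$.

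**Two worlds.** Let the first two features be $o_1$ and $o_2$, and let any others repeat $o_1$. Define

$$\mathbf z^0=\tfrac18(1,1),\qquad\mathcal Z_1=\{\tfrac18(-2,2),\ \tfrac18(1,-3)\},\qquad\mathcal Z_2=\{\tfrac18(2,-2),\ \tfrac18(-3,1)\}.$$

In world $h\in\{1,2\}$, the true reward is feature $h$, and ordinary types are uniform on $\{\mathbf z^0\}\cup\mathcal Z_h$. Direct calculation gives three facts.

1. The two types in each $\mathcal Z_h$ sum to $-\mathbf z^0$.
2. Every type in $\mathcal Z_1\cup\mathcal Z_2$ has $z_1+z_2\le0$.
3. Suppose an ordinary pair is seen once, with outcome $\mathbf o$. In world 1, the posterior mean of $z_1$ is $(o_1-o_2)/32$. In world 2, the posterior mean of $z_2$ is $(o_2-o_1)/32$.

By the third fact, whatever an action seen once gains in one world, it loses in the other. Actions seen repeatedly could reveal the world, and could also be recognized as having type $\mathbf z^0$. The decoys will prevent both. Their rates come from the following moment-matching lemma, which is in the style of [8].

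**Lemma 5.** *Let $L\ge2$ be an integer, let $t_0=1/(20L)$, and suppose $\xi=\lambda/t_0\le1/3$. There is a finitely supported signed measure $\sigma$ on $[t_0,L/20]$ such that*

$$\int d|\sigma|\le9\xi^2,\qquad\int t\,d|\sigma|\le9\xi\lambda,\qquad\sigma(\{t_0\})\ge\xi^2,$$

$$\sum_{j\ge2}\Big|P_\lambda(j)-\int P_t(j)\,d\sigma(t)\Big|\le3^{-L}.$$

*Proof.* Let $t_0<\dots<t_L$ be the extremal points of the degree-$L$ Chebyshev polynomial, rescaled to $[t_0,L/20]$. Let $\ell_0,\dots,\ell_L$ be the Lagrange basis for these points. Put

$$\sigma=\sum_i\ell_i(\lambda)\,(\lambda/t_i)^2\,\delta_{t_i}.$$

Since $\lambda<t_0$, the numbers $\ell_i(\lambda)$ alternate in sign, and $\ell_0(\lambda)\ge1$. So $\sum_i|\ell_i(\lambda)|$ is the absolute value of the rescaled Chebyshev polynomial at $\lambda$.

Undoing the rescaling sends $\lambda$ to a point of absolute value $y\le(L^2+1)/(L^2-1)$. Therefore

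$$\sum_i|\ell_i(\lambda)|\le\big(y+\sqrt{y^2-1}\big)^L\le\Big(\frac{L+1}{L-1}\Big)^L\le9.$$

The first three claims follow.

Let $e_r=\lambda^r-\int t^r\,d\sigma$. Interpolating $t^{r-2}$ shows that $e_r=0$ for $2\le r\le L$. For all $r$, we have $|e_r|\le2(L/20)^r$. Expanding $e^{-t}$ bounds the sum in the last claim by

$$\sum_{r>L}\frac{2^r|e_r|}{r!}\le2\sum_{r>L}\Big(\frac{eL}{10r}\Big)^r\le2\sum_{r>L}3^{-r}=3^{-L}.\qquad∎$$

**The priors.** Take $L=\lceil\ln N\rceil$. Then $\xi=40mL/N'\to0$. Let $R=\xi^{-1/2}$, and write $\sigma=\sigma^+-\sigma^-$ for the decomposition into positive and negative parts.

The prior in world $h$ is proportional to the measure $\nu_h$ that assigns these measures on rates to the five types:

| Type | Ordinary | Matching decoys | Shared decoys |
|---|---|---|---|
| $\mathbf z^0$ | $\delta_\lambda$ | $0$ | $0$ |
| each type in $\mathcal Z_h$ | $\delta_\lambda$ | $\sigma^-$ | $R(\sigma^++\sigma^-)$ |
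| each type in $\mathcal Z_{3-h}$ | $0$ | $\sigma^+$ | $R(\sigma^++\sigma^-)$ |

The measures $\nu_1$ and $\nu_2$ have the same total mass, which is at least 3. Decoys have total mass $O(R\xi^2)$ and total rate $O(R\xi\lambda)$, so (4) holds.

Apply Lemma 4(ii) with $r=2$ and $q=1/3$. It gives a 2-covered policy that improves each feature by at least $\gamma^2/48-o(1)$. So in both worlds the instance is admissible with probability $1-o(1)$.

**The counts do not reveal the world.** Under $\nu_1-\nu_2$, a count vector $\mathbf n$ with total $j$ has mass

$$\Big(P_\lambda(j)-\int P_t(j)\,d\sigma\Big)\Big(\sum_{\mathbf z\in\mathcal Z_1}M_{\mathbf z}(\mathbf n)-\sum_{\mathbf z\in\mathcal Z_2}M_{\mathbf z}(\mathbf n)\Big).$$

For $j\le1$, the second factor is zero by fact 1. By Lemma 5, the absolute values for $j\ge2$ sum to at most $4\cdot3^{-L}$. The two laws of the entire array of counts are therefore within total variation distance $O(N3^{-L})=o(1)$.

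**No count vector is worth acting on.** Let $g_h(\mathbf n)$ be the posterior mean of $z_h$ given $\mathbf n$ in world $h$. We claim that, uniformly in $\mathbf n$,

$$g_1(\mathbf n)+g_2(\mathbf n)\le O(\sqrt\xi).\tag{5}$$

By the *weight* of a part of $\nu_h$, we mean the integral of the likelihood of $\mathbf n$ over that part. There are three cases.

*Case $j=0$.* Ordinary pairs have weight $3e^{-\lambda}$ and posterior mean zero. Decoys have weight $O(R\xi^2)$. So each $g_h$ is $O(R\xi^2)$.

*Case $j=1$.* Ordinary pairs have weight $3\lambda e^{-\lambda}/4$, and decoys have weight $O(R\xi\lambda)$. So each $g_h$ is within $O(R\xi)=O(\sqrt\xi)$ of the value in fact 3. Those two values cancel.

*Case $j\ge2$.* Let $W$ be the weight of the shared decoys, which is the same in both worlds. The matching decoys have weight at most $W/R$.

Fix any $\mathbf z'\in\mathcal Z_1$. The atom of $\sigma$ at $t_0$ gives $W\ge R\xi^2P_{t_0}(j)M_{\mathbf z'}(\mathbf n)$. We also have $P_\lambda(j)\le e^{t_0}\xi^jP_{t_0}(j)$, and $M_{\mathbf z}(\mathbf n)\le3^jM_{\mathbf z'}(\mathbf n)$ for every type $\mathbf z$. Ordinary pairs therefore have weight at most

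$$\frac{3e^{t_0}(3\xi)^j}{R\xi^2}\,W\le\frac{27e^{t_0}}R\,W.$$

So the posteriors in the two worlds are both within $O(1/R)$, in total variation, of the posterior given a shared decoy. Under that distribution $z_1+z_2\le0$, by fact 2. This proves (5).

**Conclusion.** Add the expressions of Lemma 4(i) for feature 1 in world 1 and feature 2 in world 2. At a cost of $o(1)$, we may take both outer expectations in world 1. By (5), the sum is then at most $o(1)$.

So in one of the worlds, the expected gain averaged over the prior is at most $o(1)$. Inadmissible instances have probability $o(1)$, and gains are bounded. Hence some admissible instance has expected gain at most $o(1)$.

For the case $m=o(S)$, use world 1 without decoys. It is admissible with probability $1-o(1)$ as before. The expected number of contexts with a nonzero count is at most $2m=o(S')$, and in every other context all posterior means are zero. Lemma 4(i) again gives gain at most $o(1)$. This completes the proof of Theorem 1(a). ∎

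### 6.3 When only a quadratic gain is possible

We finish with the upper bound on $G$ in Theorem 1(b). Its hypotheses imply $m\to\infty$, $\lambda\to0$ and $A\to\infty$. Let every feature equal $o_1$, so the reward is in fact known. Put $b=4v/\gamma^2$.

Types have the form $(\zeta,0)$. An ordinary pair has $\zeta=b$ with probability $1/C$, and $\zeta=-b/(C-1)$ otherwise. A pair is a decoy with probability $\lambda^{3/2}$, and decoys have rate 1 and $\zeta=0$. Condition (4) holds.

Take $r=\lfloor C\rfloor$ in Lemma 4(ii). Since $(r-1)/C\ge1/3$, we have $\chi\ge1-e^{-1/3}>1/4$. So the instance is admissible with probability $1-o(1)$.

Now consider a count vector with total $j$.

- If $j=0$, the posterior mean of $\zeta$ is zero.
- If $j=1$, the posterior mean among ordinary pairs is $\pm b^2/(C-1)$. Decoys only move it toward zero.
- If $j\ge2$, the posterior odds of an ordinary pair against a decoy are at most $e(2\lambda)^j\lambda^{-3/2}\le4e\sqrt\lambda$, once $\lambda\le1/2$.

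Every posterior mean is thus at most $2b^2/C+o(1)$. By Lemma 4(i), some admissible instance has expected gain at most

$$\frac{2\gamma^2b^2}C+o(1)=\frac{32v^2}{\gamma^2C}+o(1).$$

This completes the proof of Theorem 1. ∎

## 7 When the reward or the expert's policy is known

The construction of Section 6.2 hides both the reward and the rates. Revealing either one lowers the threshold, even though $\theta$ remains unknown.

**Theorem 4.** *Under the assumptions of Theorem 1, suppose the apprentice is also given either $\mathbf w^*$ or $\pi_E$. Let $m_1=S$ in the first case, and $m_1=S+\sqrt N$ in the second. If $m/m_1\to0$, then $\limsup G\le0$. If $m/m_1\to\infty$, then $\liminf G\ge(1-\gamma)^2v^2/(32C)$.*

*Proof.* Suppose $\mathbf w^*$ is given. Replace lines 2 and 3 of Algorithm 1 by $\mathbf w=\mathbf w^*$. Averaging the inequalities of Lemma 1 with weights $\mathbf w^*$ shows that $\pi_{\mathbf w}$ gains at least $q/16\ge\kappa/16$. Cloning it takes $O(S)$ samples for fixed $k$, as in Theorem 2.

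Suppose instead that $\pi_E$ is given. Take a Poisson sample of mean size $n$, and let $J_s$ be the number of samples at state $s$. Let $U_s$ be the average of

$$\frac{\mathbf 1\{a=a'\}\,y_i\,y'_j}{\pi_E(a|s)}$$

over ordered pairs of distinct samples $(a,\mathbf y),(a',\mathbf y')$ at $s$, with $U_s=0$ if $J_s<2$.

This kernel has mean $\sum_a\pi_E(a|s)Q_i(s,a)Q_j(s,a)$ and second moment at most $A$. Its conditional mean given either sample lies in $[-1,1]$. The variance formula for U-statistics therefore gives $\operatorname{Var}(U_s\mid J_s)=O(1/J_s+A/J_s^2)$ for $J_s\ge2$.

Hence $n^{-1}\sum_sJ_sU_s$ estimates $E[Q_iQ_j]$ with bias at most $S/n$ and variance $O(1/n+N/n^2)$. The kernel $y_iy'_j$ handles $E[\bar Q_i\bar Q_j]$ in the same way. So (3) needs only $O(S+\sqrt N)$ samples for fixed $k$, and the rest of the proof of Theorem 2 is unchanged.

For the lower bounds, use the two worlds of Section 6.2 without decoys. The expert is then uniform in every context, so revealing its policy gives no information. The argument for $m=o(S)$ used only world 1, so it also applies when the reward is revealed.

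It remains to treat $m=o(\sqrt N)$ with $\pi_E$ given, where we may again assume $m\to\infty$. The probability that some pair has total count at least two is at most $N'\lambda^2/2=o(1)$. Count vectors with total at most one have the same probability in both worlds, and they satisfy $g_1+g_2=0$. The conclusion of Section 6.2 now applies as before. ∎
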